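\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newcommand{\effic}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sa}{\mathtt{a}}
\newcommand{\sbb}{\mathtt{b}}
\newcommand{\K}{\bm{K}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\ed}{\mathrm{ed}}

\title{Tree Edit Distance Learning Can Fail\\for Every Efficient Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Good Edit Similarity Learning Can Worsen the Loss by an Unbounded Factor}

\citet[Theorem~3]{Supp} gives an example in which good edit similarity learning \citep[GESL;][]{Bellet} returns edit costs with a higher loss than the default costs it started from. The loss grows by a factor below $4$, and the example is repaired by averaging over co-optimal edit scripts and enforcing pseudo-metric costs. We strengthen this theorem in four steps.
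\begin{enumerate}
\item The factor is unbounded, even with both repairs (Theorem~\ref{thm:gesl}).
\item No polynomial-time learner can guarantee a lower loss than that of the all-zero costs, even on three strings which admit almost zero loss, unless $\mathrm{P}=\mathrm{NP}$. The best approximation factor on inputs of size $n$ is $n^{2-o(1)}$ (Theorem~\ref{thm:np}).
\item Under a cryptographic assumption, learners which output arbitrary predictors instead of edit costs cannot do noticeably better than guessing (Theorems~\ref{thm:formula} and~\ref{thm:improper}).
\item With $U$ symbols, the loss can be minimized exactly in time $n^{\effic(U^2)}$. This exponent is optimal under the exponential time hypothesis (Theorem~\ref{thm:exact}).
\end{enumerate}

Let $\X$ be an alphabet of size $U$, and let $-$ be the gap symbol. A \emph{cost function} is any map $c:(\X\cup\{-\})^2\to\mathbb{R}_{\geq0}$. The edit distance $d_c(\bar x,\bar y)$ of two ordered trees is the least cost of a script of replacements $(p,q)$, deletions $(p,-)$, and insertions $(-,q)$ that turns $\bar x$ into $\bar y$. An \emph{embedding} assigns a vector to each symbol and the origin to the gap. Its cost function is the Euclidean distance \citep{ICML}.

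A \emph{mapping} is a one-to-one matching between some nodes of $\bar x$ and some nodes of $\bar y$ that preserves ancestry and left-to-right order. Its \emph{count matrix} $\K$ records how often each label $p$ is matched with each label $q$, where unmatched nodes count as matched with the gap. Let $\Ks(\bar x,\bar y)$ be the set of these matrices, and let $\hat c\leq c$ be the shortest-path distance on $\X\cup\{-\}$ with arc lengths $c$. Then
\begin{equation}
d_c(\bar x,\bar y)=d_{\hat c}(\bar x,\bar y)=\min_{\K\in\Ks(\bar x,\bar y)}\langle\K,\hat c\rangle. \label{eq:map}
\end{equation}
This is the usual correspondence between scripts and mappings \citep{Zhang}, which does not need symmetry. The nodes that survive a script form a mapping, and the edits applied to one node trace a walk in $\X\cup\{-\}$. Conversely, a mapping can be carried out along shortest paths.

Write $\lambda=\log(2)$. For lists $P$ and $N$ of positive and negative pairs, with $n$ nodes in total, and a regularization constant $\beta$, the loss is
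\begin{align*}
E(d_c,P,N)=\beta\lVert c\rVert^2+\min_{0\leq\eta\leq\lambda}\Big(&\sum_{(\bar x,\bar y)\in P}[d_c(\bar x,\bar y)-\eta]_+\\
+&\sum_{(\bar x,\bar y)\in N}[\lambda+\eta-d_c(\bar x,\bar y)]_+\Big),
\end{align*}
where $\lVert c\rVert^2$ is the sum of all squared costs and $[\mu]_+=\max\{0,\mu\}$. The zero cost function, which identifies all trees, has loss $\lambda|N|$.

GESL fixes for each pair the count matrix $\K$ of a cheapest mapping under a default cost function $c_0$. It then minimizes the loss with the \emph{pseudo edit distance} $\tilde d_c=\langle\K,c\rangle$ in place of $d_c$. A \emph{variant} of GESL may take for $\K$ any convex combination of co-optimal count matrices, and it may minimize over all cost functions, all pseudo-metrics, or all embeddings. Like \citet{Supp}, we use $c_0(p,q)=\lambda$ for $p\neq q$ and $c_0(p,p)=0$. This function comes from a regular simplex, so every variant admits it.

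\begin{thm}\label{thm:gesl}
Let $\beta>0$, and let $r\geq2\beta\lambda$ be an integer. There are lists $P$ and $N$ of $4r$ pairs each, made of trees with at most five nodes over two symbols, on which every variant of GESL learns a cost function $c_1$ with
\[
E(d_{c_1},P,N)>\lambda|N|,\qquad E(\tilde d_{c_1},P,N)\leq\beta\lambda^2,\qquad E(d_{c_0},P,N)=6\beta\lambda^2.
\]
Conversely, every variant satisfies $E(d_{c_1},P,N)\leq E(d_{c_0},P,N)+2\lambda|N|$ on all inputs.

\begin{proof}
Take the trees
\[
\bar x_1=\sbb(\sa,\sbb(\sbb)),\qquad\bar x_2=\sbb(\bar x_1),\qquad\bar x_3=\bar x_4=\sbb(\sbb(\sbb),\sa).
\]
Let $P$ consist of $r$ copies of $(\bar x_1,\bar x_2)$, $(\bar x_2,\bar x_1)$, $(\bar x_3,\bar x_4)$, $(\bar x_4,\bar x_3)$, and let $N$ consist of $r$ copies of $(\bar x_1,\bar x_3)$, $(\bar x_2,\bar x_3)$, $(\bar x_3,\bar x_2)$, $(\bar x_4,\bar x_2)$.

First, we determine the cheapest mappings under $c_0$. Between $\bar x_1$ and $\bar x_2$ they insert or delete one $\sbb$. In $\bar x_3$, two nodes lie to the left of $\sa$, whereas in $\bar x_1$ and $\bar x_2$ only $\sa$ lies to the left of another node. A mapping for a negative pair therefore matches at most three nodes, and at most two if it matches $\sa$ with $\sa$. So the cheapest ones match the three $\sbb$ nodes of $\bar x_3$ with $\sbb$ nodes, delete $\sa$, and insert $\sa$. For each pair, all co-optimal mappings have the same count matrix. Positive pairs have distance at most $\lambda$ and negative pairs at least $2\lambda$. Taking $\eta=\lambda$ gives $E(d_{c_0},P,N)=\beta\lVert c_0\rVert^2=6\beta\lambda^2$.

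Next, we solve the GESL problem. We have
\begin{align*}
\tilde d_c(\bar x_1,\bar x_2)&=c(-,\sbb)+c(\sa,\sa)+3c(\sbb,\sbb),\\
\tilde d_c(\bar x_1,\bar x_3)&=c(\sa,-)+c(-,\sa)+3c(\sbb,\sbb).
\end{align*}
Put $\mu=c(\sa,-)+c(-,\sa)-c(-,\sbb)$. Keeping only the hinge terms of these two pairs yields
\begin{equation}
E(\tilde d_c,P,N)\geq\beta\lVert c\rVert^2+r[\lambda-\mu]_+. \label{eq:relax}
\end{equation}
Every cost function has $\lVert c\rVert^2\geq[\mu]_+^2/2$. A pseudo-metric with $t=c(\sa,-)$ and $g=c(\sbb,-)$ has $c(\sa,\sbb)\geq|t-g|$, and hence
\[
\lVert c\rVert^2\geq2\big(t^2+g^2+(t-g)^2\big)=\mu^2+3g^2\geq[\mu]_+^2 .
\]
Since $r\geq2\beta\lambda$, both resulting lower bounds have their unique minimum at $\mu=\lambda$. There, the norm bounds are attained only by the respective functions $c_1$ in Table~\ref{tab:costs}. For these functions and $\eta=0$, \emph{all} hinge terms of the pseudo edit distance vanish, so \eqref{eq:relax} is an equality. They are thus the unique minimizers, with values $\beta\lambda^2/2$ and $\beta\lambda^2$. The pseudo-metric one comes from the embedding $\sa\mapsto\lambda/2$, $\sbb\mapsto0$, so it is also the minimizer among embeddings.

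\begin{table}
\caption{The learned cost function $c_1$ without constraints (left) and among pseudo-metrics or embeddings (right).}
\label{tab:costs}
\begin{center}
\begin{tabular}{cccc}
$c_1$&$\sa$&$\sbb$&$-$\\\midrule
$\sa$&$0$&$0$&$\lambda/2$\\
$\sbb$&$0$&$0$&$0$\\
$-$&$\lambda/2$&$0$&$0$
\end{tabular}
\hspace{1.5cm}
\begin{tabular}{cccc}
$c_1$&$\sa$&$\sbb$&$-$\\\midrule
$\sa$&$0$&$\lambda/2$&$\lambda/2$\\
$\sbb$&$\lambda/2$&$0$&$0$\\
$-$&$\lambda/2$&$0$&$0$
\end{tabular}
\end{center}
\end{table}

In both cases, $\sbb$ nodes can be deleted and inserted for free. All four trees then have true distance zero, so $E(d_{c_1},P,N)=\beta\lVert c_1\rVert^2+\lambda|N|$.

For the converse, note that $d_{c_1}\leq\tilde d_{c_1}$ and that a negative pair contributes at most $2\lambda$. Hence $E(d_{c_1},P,N)-2\lambda|N|\leq E(\tilde d_{c_1},P,N)\leq E(\tilde d_{c_0},P,N)=E(d_{c_0},P,N)$.
\end{proof}
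\end{thm}

\paragraph{Remark:}
In our example the loss grows by a factor above $|N|/(6\beta\lambda)$. For $U\geq2$, the converse bounds the factor by $1+|N|/(3\beta\lambda)$, so the order is exact. In the range $\beta<1/(5\lambda)$ used by \citet{Supp} we may take $r=1$. The pairs are then those chosen by the neighbor rule of \citet{Bellet} for the classes $\{\bar x_1,\bar x_2\}$ and $\{\bar x_3,\bar x_4\}$. The unconstrained $c_1$ violates the triangular inequality, so all three conclusions of the earlier theorem are recovered. The idea that learned zero costs open up scripts which GESL ignores is due to \citet{Supp}.

\section{Beating the Zero Cost Function Is NP-Hard}

A learner can avoid getting worse by comparing its result with $c_0$. We now show that no efficient learner can promise a useful result. Strings suffice for this. We view a string as a path. A tree edit changes the pre-order label sequence by one string edit of the same cost, so the tree and string edit distances agree on paths.

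Let $\ed$ be the string edit distance with unit costs. Let $h$ send each symbol to a symbol or to the gap, with $h(-)=-$. We apply $h$ to strings letter by letter and erase gaps. An edit $(p,q)$ changes the image under $h$ by at most one edit, and not at all if $h(p)=h(q)$. Therefore, every script from $\bar x$ to $\bar y$ satisfies
\begin{equation}
\text{number of edits $(p,q)$ with $h(p)\neq h(q)$}\;\geq\;\ed(h(\bar x),h(\bar y)). \label{eq:collapse}
\end{equation}

\begin{thm}\label{thm:np}
Fix $\beta>0$ and $0<\varepsilon<1$. Given strings $\bar x,\bar y,\bar z$ with $P=\{(\bar x,\bar y)\}$ and $N=\{(\bar x,\bar z)\}$, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(a)] Some one-dimensional embedding has $d_c(\bar x,\bar y)=0$, $d_c(\bar x,\bar z)\geq\lambda$, and $E(d_c,P,N)\leq n^{-2+\varepsilon}$.
\item[(b)] Every cost function has $d_c(\bar x,\bar y)\geq d_c(\bar x,\bar z)$ and $E(d_c,P,N)\geq\lambda$.
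\end{enumerate}
Conversely, the zero cost function is within a factor $\effic(n^2)$ of the optimal loss on all inputs.

\begin{proof}
We reduce from positive 1-in-3 SAT, which is NP-complete \citep{Schaefer}. Given $m$ clauses of three variables each, it asks for an assignment that makes exactly one variable per clause true. Let $\X$ consist of the variables, $\sa$, and $\sbb$, so that $U\leq3m+2$. Let $w_j$ be the string of the three variables in clause $j$. Set
\[
k=7m+1,\qquad M=m^{\lceil9/\varepsilon\rceil},\qquad R=MU(U+1)+1,
\]
and, with products denoting concatenation,
\[
u=\sa^k\sbb^k\prod_{j=1}^m(w_j\,\sbb\sbb\sbb\,\sa),\qquad v=\sa^k\sbb^k\prod_{j=1}^m(\sa\,\sbb\sbb\sbb\,w_j).
\]
Let $\bar x=u^R$ and $\bar y=v^R$. We obtain $\bar z$ from $\bar x$ by changing the central $\sa\sbb$ of $\sa^k\sbb^k$ to $\sbb\sa$ in the first $M$ copies of $u$. Then $M\leq n=\effic(Mm^3)$. We will twice use that, of $R$ disjoint substrings, at least $R-e$ remain intact after $e$ edits.

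\emph{Suppose that a solution exists.} Embed $\sa$ and the true variables at $\lambda/M$, the symbol $\sbb$ at $-\lambda/M$, and the false variables at $0$. Let $h$ fix $\sa$ and $\sbb$, send true variables to $\sa$, and erase false variables. Then $h(u)=h(v)=\sa^k\sbb^k(\sa\sbb\sbb\sbb\sa)^m$, so $d_c(\bar x,\bar y)=0$.

The string $h(\bar x)$ has $R$ disjoint occurrences of $\sa^k\sbb^k$. The string $h(\bar z)$ has at most $R-M$, because only that many of its maximal runs of $\sbb$ reach length $k$. So $\ed(h(\bar x),h(\bar z))\geq M$, and \eqref{eq:collapse} gives $d_c(\bar x,\bar z)\geq\lambda$. With $\eta=0$, the loss is at most $4\beta\lambda^2(U+1)^2/M^2=\effic(m^8/n^2)$. As $m^8\leq n^{8\varepsilon/9}$, case (a) holds for all large $m$.

\emph{Suppose that no solution exists.} Let $c$ be any cost function, and take a cheapest script from $\bar x$ to $\bar y$, of cost $D$. Draw an arc from $p$ to $q$ for each edit $(p,q)$. Every symbol occurs equally often in $\bar x$ and $\bar y$. Hence in-degree equals out-degree at every symbol, and then also at the gap. The arcs thus split into simple directed cycles of at most $U+1$ arcs each.

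Call a cycle \emph{cheap} if its total cost is at most $D/(MU)$. At most $MU$ cycles are not cheap. Partition $\X\cup\{-\}$ into the connected components of the union of the cheap cycles. Let $h$ erase the component of the gap and send every other component to one of its members. By \eqref{eq:collapse},
\begin{equation}
\ed\big(h(u)^R,h(v)^R\big)\leq MU(U+1)<R. \label{eq:few}
\end{equation}

We claim that two of $\sa$, $\sbb$, and $-$ share a component. If not, we may take $h(\sa)=\sa$ and $h(\sbb)=\sbb$. Then $h(u)=\sa^k\sbb^ku'$ and $h(v)=\sa^k\sbb^kv'$ with $|u'|=|v'|<k$. By \eqref{eq:few}, $h(u)$ occurs in $h(v)^R$. The prefix $\sa^k$ of this occurrence does not fit into a copy of $v'$ and cannot meet a block $\sbb^k$, so it meets a block $\sa^k$. As it is followed by $\sbb$, it ends where that block ends. Thus $u'=v'$. The parts of $u'$ and $v'$ that belong to the same clause have equal length, so
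\[
h(w_j)\,\sbb\sbb\sbb\,\sa=\sa\,\sbb\sbb\sbb\,h(w_j)\qquad\text{for all }j.
\]
Since $|h(w_j)|\leq3$, this makes $h(w_j)$ a non-empty prefix of $\sa\sbb\sbb$ that ends in $\sa$. So $h(w_j)=\sa$, and the variables not erased by $h$ form a solution. This contradiction proves the claim.

Two members $p,q$ of a component are linked by a chain of at most $U$ cheap cycles, so $\hat c(p,q)+\hat c(q,p)\leq D/M$. By the claim, we can turn $\sa\sbb$ into $\sbb\sa$ at cost at most $D/M$, either by changing each symbol into the other or by deleting and reinserting one of them. Therefore $d_c(\bar x,\bar z)\leq D$. The two hinge terms sum to at least $\lambda+D-d_c(\bar x,\bar z)\geq\lambda$, which is case (b).

For the converse we may assume that $N$ is not empty. At least half of the negative pairs have at most $2n/|N|$ nodes. If all costs are at most $\lambda|N|/(4n)$, these pairs have distance at most $\lambda/2$, and the loss is at least $\lambda|N|/4$. Otherwise, the regularization term is at least $\beta\lambda^2|N|^2/(16n^2)$. In both cases, $\lambda|N|$ is $\effic(n^2)$ times the loss.
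\end{proof}
\end{thm}

\paragraph{Remark:}
Approximating the optimal loss within $n^{2-\varepsilon}$ is thus NP-hard for every $\varepsilon>0$ and every class of cost functions that contains the one-dimensional embeddings. It is also NP-hard to decide whether any costs place a single string strictly closer to one given prototype than to another. So the obstacle applies to the prototype-based objective of \citet{ICML} as well. Those authors regard direct minimization of $E$ as infeasible because of its non-differentiable points; we know of no earlier hardness proof. If the desired alignments are part of the input, costs that make them optimal can be found in polynomial time \citep{Kececioglu}. Encoding truth values by substitutions into words is an old device; see \citet{Angluin}.

\section{The Edit Distance Evaluates Boolean Formulas With Any Margin}

To treat learners with arbitrary output, we store an assignment in the costs and a formula in a pair of strings. Call a formula \emph{layered} if it is a complete binary tree with literals or constants at its leaves, and each level has only AND gates or only OR gates. For $\kappa$ variables and depth $H$, let $\X$ consist of the $2\kappa$ literals, the constants $0$ and $1$, and separators $\#_1,\ldots,\#_H$.

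\begin{thm}\label{thm:formula}
Fix $\kappa$, a depth $H\geq1$, the gate type of each level, and an integer $\gamma\geq1$. There are one-dimensional embeddings with cost functions $c_s$, for $s\in\{0,1\}^\kappa$, with the following property. For every layered formula $\varphi$ of this shape we can construct strings $\bar x_\varphi,\bar y_\varphi$ of length at most $2^{\effic(H^2)}\gamma^H$, in time polynomial in their length and $\kappa$, such that for all $s$
\[
d_{c_s}(\bar x_\varphi,\bar y_\varphi)\leq\lambda/\gamma\ \text{ if }\varphi(s)=1,\qquad
d_{c_s}(\bar x_\varphi,\bar y_\varphi)\geq2\lambda\ \text{ if }\varphi(s)=0.
\]

\begin{proof}
For strings $A,B$ of equal length, let $\Delta(A,B)$ be $|A|$ minus the length of a longest common subsequence. Adding a common prefix or suffix does not change $\Delta$. For four strings of equal length, we also have
\begin{equation}
\tfrac12\max\{\Delta(A,B),\Delta(A',B')\}\leq\Delta(AA',BB')\leq\Delta(A,B)+\Delta(A',B'). \label{eq:concat}
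\end{equation}
The upper bound is immediate. For the lower bound, let $e=\Delta(AA',BB')$ and take a longest common subsequence. Matched positions differ by at most $e$. So at most $e$ letters of $A$ are unmatched and at most $e$ are matched into $B'$, which gives $\Delta(A,B)\leq2e$. The case of $A'$ is symmetric.

Put $R=4\gamma(H+2)8^H$. To a leaf with literal or constant $p$ we assign the pair $(p,1)$. Suppose that the children of a gate at height $i$ have the pairs $(A,B)$ and $(A',B')$, with all four strings of length $L$. An AND gate receives $(AA',BB')$. An OR gate receives
\[
\bar x=(S\,AA'\,S\,BB')^R,\qquad\bar y=(S\,BA'\,S\,AB')^R,\qquad\text{where }S=\#_i^{2L}.
\]
The new length is $2L$ or $8LR$, respectively.

Now fix $s$ and replace each literal by its value. We show by induction that a pair at height $i$ has $\Delta$ at most $1/R$ times its length if its subformula is true, and at least $8^{-i}$ times its length otherwise. This is clear for leaves, and it follows from \eqref{eq:concat} for AND gates. For an OR gate, there are three cases.
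\begin{description}
\item[The first child is true:] Align the $2R$ blocks of length $4L$ in order. This gives $\Delta(\bar x,\bar y)\leq2R\,\Delta(A,B)\leq2L$.
\item[The second child is true:] Drop the last block of $\bar x$ and the first block of $\bar y$, and align the others in order. Now $AA'$ faces $AB'$, and $BB'$ faces $BA'$. So $\Delta(\bar x,\bar y)\leq4L+2R\,\Delta(A',B')\leq6L$. Both this bound and the previous one are below $8LR/R$.
\item[Both children are false:] Let $\delta=8^{-(i-1)}L$, and call the parts of length $2L$ that follow the copies of $S$ \emph{words}. Any word $W$ of $\bar x$ and any word $W'$ of $\bar y$ share their first or their second half, and the other halves form the pair of a child. So $\Delta(W,W')\geq\delta$. Take a longest common subsequence of $\bar x$ and $\bar y$. If a word $W$ of $\bar x$ is matched into at most one word of $\bar y$, then at least $\delta$ letters of $W$ are unmatched. Otherwise, a copy of $S$ in $\bar y$ lies between two partners of letters of $W$. This copy is entirely unmatched, as $W$ contains no $\#_i$, and different words $W$ yield different copies. Since $|S|\geq\delta$, the two strings have at least $2R\delta$ unmatched letters together. Hence $\Delta(\bar x,\bar y)\geq R\delta=8^{-i}\cdot8LR$.
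\end{description}

Let $(\bar x_\varphi,\bar y_\varphi)$ be the pair at the root. Its length $L_H\leq(8R)^H$ depends only on $\gamma$ and the shape of $\varphi$. Put $t=2\lambda8^H/L_H$. Embed the literals and constants that are false under $s$ at $t$, the true ones at $2t$, and $\#_i$ at $(i+2)t$. Let $\Delta$ be the value for the root pair after substituting $s$. Then
\[
t\Delta\leq d_{c_s}(\bar x_\varphi,\bar y_\varphi)\leq2(H+2)t\Delta .
\]
The lower bound follows from \eqref{eq:collapse} and $\ed\geq\Delta$. For the upper bound, delete and insert the unmatched letters. Inserting $\Delta\leq L_H/R$ or $\Delta\geq8^{-H}L_H$ gives the two claims.
\end{proof}
\end{thm}

\paragraph{Remark:}
Recursive string gadgets for computations appear in \citet{Abboud}, and recursively nested cyclic shifts in \citet{Andoni}. In the gadgets of \citet{Abboud}, each string depends on only half of the variables, and the gap is small. Our OR gadget lets both strings depend on all variables and thereby achieves any gap.

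\section{Other Hypothesis Classes Do Not Help}

Call a function of $\kappa$ \emph{quasi-polynomial} if it is at most $2^{(\log\kappa)^{\effic(1)}}$. We make the following assumption. There are a distribution of keys $s\in\{0,1\}^\kappa$ and a Boolean function $F(s,w)$, with $w\in\{0,1\}^\kappa$, such that
\begin{enumerate}
\item $F$ has uniform circuits of fan-in two and depth $(\log\kappa)^{\effic(1)}$, and
\item no quasi-polynomial-time algorithm that sees examples $(w,F(s,w))$ with uniformly random $w$ predicts $F(s,w)$ at a fresh $w$ with an inverse quasi-polynomial advantage over $1/2$.
\end{enumerate}
For instance, the pseudo-random functions of \citet{Naor} qualify if factoring Blum integers is subexponentially hard.

\begin{thm}\label{thm:improper}
Fix an integer $\gamma\geq1$. Suppose that a learner receives independent samples from a distribution of labeled pairs of strings of length $L$ over $U$ symbols. Suppose further that some one-dimensional embedding gives distance at most $\lambda/\gamma$ to all positive pairs and at least $2\lambda$ to all negative pairs. Under the above assumption, no learner with running time quasi-polynomial in $L+U$ predicts the label of a fresh pair with inverse quasi-polynomial advantage on all such distributions.

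\begin{proof}
Unfold the circuit for $F$ into a formula and push the negations to the leaves. By duplicating subformulas, make it layered with alternating levels and depth $H=(\log\kappa)^{\effic(1)}$. Substituting the bits of $w$ gives a formula $\varphi_w$ in the variables $s$, whose shape does not depend on $w$.

Convert each example $(w,F(s,w))$ into the pair $(\bar x_{\varphi_w},\bar y_{\varphi_w})$, labeled positive exactly if $F(s,w)=1$. This does not require the key. By Theorem~\ref{thm:formula}, the cost function $c_s$ satisfies the promise, and $L+U$ is quasi-polynomial in $\kappa$. Quasi-polynomial functions are closed under composition. A learner as in the statement would therefore predict $F(s,\cdot)$, contrary to the assumption.
\end{proof}
\end{thm}

\paragraph{Remark:}
The reduction follows the scheme of \citet{Kearns}; the new ingredient is Theorem~\ref{thm:formula}. The difficulty is purely computational. All hinge terms vanish for $c_s$ with $\eta=\lambda$, and there are at most $2^U$ candidates $c_s$. By a union bound, exhaustive search reaches error $\varepsilon$ with high probability from $\effic(U/\varepsilon)$ samples.

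\section{Exact Learning Takes Time $n^{\Theta(U^2)}$}

The hard instances above need a growing alphabet. For a fixed alphabet, we can repair GESL: we keep \emph{all} mappings for the negative pairs, and we try a polynomial number of choices for the positive pairs. Let $P=(P_1,\ldots,P_{|P|})$. Let $\mathcal C$ be the polyhedral cone of cost functions with zero diagonal that obey the triangular inequality, with symmetry added if a pseudo-metric is desired. For matrices $\K_i\in\Ks(P_i)$, consider
\begin{equation}
\min_{c\in\mathcal C,\;0\leq\eta\leq\lambda}\ \beta\lVert c\rVert^2+\sum_i[\langle\K_i,c\rangle-\eta]_++\sum_{(\bar x,\bar y)\in N}\max_{\K\in\Ks(\bar x,\bar y)}[\lambda+\eta-\langle\K,c\rangle]_+. \label{eq:qp}
\end{equation}
With slack variables this is a convex quadratic program. We assume that $\beta\lambda$ is rational, so that its data are rational once $c$, $\eta$, and the objective are measured in units of $\lambda$.

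\begin{algorithm}
\caption{Exact minimization of the edit distance loss.}
\label{alg:exact}
\begin{algorithmic}
\State Compute $\Ks(\bar x,\bar y)$ for all pairs in $P$ and $N$.
\State Let $\mathcal L$ contain only the empty tuple.
\For{$i\gets1,\ldots,|P|$}
\State Replace $\mathcal L$ by all extensions of its tuples by a matrix $\K_i\in\Ks(P_i)$.
\State Among tuples with the same sum $\K_1+\dots+\K_i$, keep only one.
\EndFor
\State Solve \eqref{eq:qp} for every tuple in $\mathcal L$ and return the best solution.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:exact}
Fix $\beta\geq0$ with $\beta\lambda$ rational. Algorithm~\ref{alg:exact} minimizes $E(d_c,P,N)$ over all cost functions, or over all pseudo-metrics, in time $n^{\effic(U^2)}$.

Conversely, under the exponential time hypothesis, neither minimum can be computed in time $f(U)\cdot n^{o(U^2)}$ for any computable function $f$.

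\begin{proof}
\emph{The algorithm.} Every count matrix, and every sum formed by the algorithm, has entries in $\{0,\ldots,n\}$. There are $(n+1)^{(U+1)^2}$ such matrices. A mapping between two forests leaves one of the two rightmost roots unmatched or matches them with each other. The recurrence of \citet{Zhang} is based on this distinction, so it computes $\Ks(\bar x,\bar y)$ if we replace minima by unions and sums by sums of sets. Rational convex quadratic programs can be solved exactly in polynomial time \citep{Kozlov}. This proves the time bound.

By \eqref{eq:map}, replacing $c$ by $\hat c$ does not increase the loss, so it suffices to minimize over $\mathcal C$. For $c\in\mathcal C$, the objective of \eqref{eq:qp} is at least $E(d_c,P,N)$. Equality holds for the best $\eta$ if each $\K_i$ is cheapest under $c$. Take a tuple of cheapest matrices. By induction on $i$, the final list $\mathcal L$ has a tuple with the same sum. That tuple has the same total cost under $c$, so each of its matrices is cheapest as well. Hence the algorithm finds a minimizer.

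\emph{The reduction.} Under the exponential time hypothesis, the existence of a $k$-clique in a graph on the vertices $\{0,\ldots,T\}$ cannot be decided in time $f(k)\cdot T^{o(k)}$ \citep{Chen}. After adding universal vertices, we may assume $k=J^2\geq4$. We store the $k$ vertices of the clique in $k$ entries of the cost function.

The alphabet consists of $a_i,b_i,a_i',b_i'$ for $1\leq i\leq J$, four symbols $\sigma_1,\ldots,\sigma_4$, and $\#$. So $U^2=\effic(k)$. For an index $e=(i,j)$, call $(a_i,b_j)$ and $(a_i',b_j')$ the two \emph{variable pairs} of $e$. For distinct $p,q\in\X\cup\{-\}$, let $\ell(p,q)=1$ if one of them is the gap or if they form a variable pair in either order. Let $\ell(p,q)=2$ otherwise. Let $m$ be the least multiple of $3$ with $m\geq60T+32\beta\lambda(U+1)^2$. We measure costs, distances, and $\eta$ in units of $\lambda/m$, so that $\lambda$ becomes $m$.

The negative pairs are the strings
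\[
\big(\#\,p^{2m/\ell(p,q)},\ \#\,q^{2m/\ell(p,q)}\big)\quad\text{and}\quad\big(a_i^{2m/3}(a_i')^{2m/3},\ b_j^{2m/3}(b_j')^{2m/3}\big)
\]
for all $p\neq q$ and all $i,j$, where powers of the gap are empty.

The positive pairs are $(\#^{m+1},\#)$ and one \emph{test} $(e,e',v,w)$ for all indices $e\neq e'$ and all vertices $v,w$ that are equal or non-adjacent. Let $(p_r,q_r)$, for $r=1,\ldots,4$, be the two variable pairs of $e$ followed by those of $e'$. Set
\begin{gather*}
(\theta_1,\ldots,\theta_4)=(v+1,\ T-v+1,\ w+1,\ T-w+1),\\
B_r=\sigma_r^{2T}p_r^{2T}\sigma_r^{4T-\theta_r},\qquad B_r'=\sigma_r^{2T}q_r^{2T}\sigma_r^{4T-\theta_r}.
\end{gather*}
The second tree of the test is the path $B_1'B_2'B_3'B_4'$. The first tree has a root $\#$, below which hang the four paths $B_r$ and enough leaves $\#$ to give the two trees $m+12T$ nodes together. The whole instance has size polynomial in $T$ and $k$.

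\emph{What a test measures.} Suppose that $\hat c(p,q)\geq\ell(p,q)$ for all $p\neq q$. Define the \emph{gain} of matching $p$ with $q$ as $2-\hat c(p,q)$, and put $z_r=T(2-\hat c(p_r,q_r))$. A mapping for the test costs at least $m+12T$ minus its total gain, with equality if all gap costs are $1$. Matching $B_r$ with $B_r'$ letter by letter gains $12T+2(z_r-\theta_r)$.

To bound the gain of an arbitrary mapping, discard the matches without positive gain. Only matches of equal labels and of variable pairs remain. Since the second tree is a path without $\#$, the remaining nodes of the first tree lie in a single $B_r$. If some $p_r$ is matched outside $B_r'$, then one of the two runs of $\sigma_r$ in $B_r$ is unmatched. That run is worth at least $4T$, while all nodes $p_r$ together gain at most $4T$. In either case, the total gain is at most $12T+2([z_r]_+-\theta_r)$. As $\theta_r\geq1$, we conclude:
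\begin{equation}
\text{if $z_r\leq\theta_r-\tfrac12$ for all $r$, the test has distance at least $m+1$.} \label{eq:test}
\end{equation}

\emph{Suppose that the vertices $v_e$ form a $k$-clique.} For $e=(i,j)$, set $c(a_i,b_j)=2-v_e/T$ and $c(a_i',b_j')=1+v_e/T$. Extend this symmetrically, and use $\ell$ for all other pairs of distinct symbols. All these costs lie in $[1,2]$, so with a zero diagonal $c$ is a metric. On the negative pairs, the letter-by-letter mapping has maximal gain and costs at least $2m$. In each test we have $(v_e,v_{e'})\neq(v,w)$, so $z_r\geq\theta_r$ for some $r$. Thus all positive pairs have distance at most $m$, and all hinge terms vanish for $\eta=m$. In the original units, the loss is at most $4\beta(U+1)^2\lambda^2/m^2\leq\lambda/(8m)$.

\emph{Suppose that some cost function has loss at most $\lambda/(4m)$.} In our units, every hinge term is then at most $1/4$. The negative pair $(\#^{2m+1},\#)$ has at most twice the distance of the positive pair $(\#^{m+1},\#)$. So $m+\eta-\frac14\leq2(\eta+\frac14)$, that is, $\eta\geq m-\frac34$. Hence negative pairs have distance at least $2m-1$, and positive pairs at most $m+\frac14$. Multiply $c$ by $2m/(2m-1)$. Now negative pairs have distance at least $2m$, and positive pairs less than $m+1$.

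The negative pairs force $\hat c\geq\ell$ and $\hat c(a_i,b_j)+\hat c(a_i',b_j')\geq3$. For $e=(i,j)$, put $\zeta_e=T(2-\hat c(a_i,b_j))$ and $\zeta_e'=T(2-\hat c(a_i',b_j'))$. Then $\zeta_e$, $\zeta_e'$, and $\zeta_e+\zeta_e'$ are all at most $T$. Let $v_e$ be an element of $\{0,\ldots,T\}$ nearest to $\zeta_e$. We get
\[
\zeta_e\leq v_e+\tfrac12\qquad\text{and}\qquad\zeta_e'\leq T-v_e+\tfrac12,
\]
where the second bound uses $\zeta_e'\leq T$ if $v_e=0$, and $\zeta_e\geq v_e-\frac12$ otherwise. If $v_e$ and $v_{e'}$ were equal or non-adjacent for some $e\neq e'$, the test $(e,e',v_e,v_{e'})$ would have distance at least $m+1$ by \eqref{eq:test}. So the vertices $v_e$ form a $k$-clique. Either minimum therefore decides the clique problem, and $U^2=\effic(k)$ gives the claim.
\end{proof}
\end{thm}

\paragraph{Remark:}
Propagating sets of count vectors through an alignment recurrence is a technique from parametric alignment \citep{Pachter}. Using ancestry to restrict which nodes can be matched is familiar from lower bounds for computing the tree edit distance \citep{Bringmann}. Algorithm~\ref{alg:exact} settles the dependence on the alphabet but is not meant to be practical, and it does not cover minimization over embeddings only.

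\end{document}
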